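# The Worst-Case Cost of Identifying Combinations in Disassociation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Disassociation anonymizes set-valued data by splitting records into $k^m$-anonymous chunks, with the aim of breaking rare term combinations and keeping frequent ones. We determine how well this aim can be met in the worst case. We measure loss by the share of term co-occurrences that the published chunks no longer show. We fix $k,m\ge2$, allow clusters of any size, and let the number $n$ of records grow while record length is bounded by a large constant. In this setting, a *single* identifying combination can force every disassociation to lose about $2/\log_m\log n$ of the co-occurrences, even though suppressing $k-1$ term occurrences would anonymize the dataset. With $n^\alpha$ identifying combinations, the worst-case optimal loss is a step function of $\alpha$. It is $1$ for $1/m<\alpha<1$. For $J\ge 2$ and $m^{-J}<\alpha<m^{1-J}$, it is $2(J-1)/J^2$ with shared chunks and $(2J-1)/J^2$ without them. These constants are exact in the limit of long records. The lower bounds allow any hierarchy of joint clusters, and a polynomial-time algorithm matches them with three clusters and at most one shared chunk.

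## 1. INTRODUCTION

A query log or a sales log can expose a person through a few terms that rarely occur together. Consider a log in which every combination of up to $m$ terms occurs either never or at least $k$ times. Such a log is $k^m$-anonymous [15]. Now suppose that one user withdraws her record, and that one combination drops to $k-1$ occurrences. The publisher has to hide this combination, and would expect to do so at a negligible cost.

Terrovitis, Liagouris, Mamoulis and Skiadopoulos [14] proposed *disassociation* for hiding identifying combinations without removing terms. Their method *(a)* groups the records into clusters, *(b)* splits each cluster into $k^m$-anonymous chunks, and *(c)* refines the result by letting clusters share chunks. Each step is a heuristic, and the information loss is assessed experimentally. Later work adapted the method to health records [12] and examined its privacy [4, 6]. This leaves open how much loss is due to the heuristics and how much to the transformation itself.

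Our main contribution is to answer this question in the worst case. The difficulty is a cascade. Taking a record out of a cluster makes other combinations rare, and these expel further records. We show that the cascade can always be stopped by detaching the terms in one of several frequency bands, and that on some datasets nothing substantially cheaper works. Figure 1 shows the outcome.

| Identifying combinations $q$ | With shared chunks | Without shared chunks |
|---|---|---|
| $n^{1/m}\ll q\ll n$ | $1$ | $1$ |
| $n^{1/m^2}\ll q\ll n^{1/m}$ | $1/2$ | $3/4$ |
| $n^{1/m^3}\ll q\ll n^{1/m^2}$ | $4/9$ | $5/9$ |
| $n^{1/m^4}\ll q\ll n^{1/m^3}$ | $3/8$ | $7/16$ |
| $q=1$ | $\sim 2/\log_m\log n$ | $\sim 2/\log_m\log n$ |

**Figure 1: Worst-case optimal loss, as first $n$ and then the record length tend to infinity**

Three conclusions follow for long records: *(a)* one identifying combination can force $\Omega(n/\log\log n)$ records to be split, *(b)* there is a threshold at $n^{1/m}$ identifying combinations, where the share of co-occurrences that can always be kept falls from one half to zero, and *(c)* refining is worth exactly $1/J^2$ on step $J\ge2$, and one joint cluster obtains this whole gain.

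## 2. PROBLEM DEFINITION

This section fixes the data model and the loss measure, and then states the results. Figure 2 lists the main symbols. Logarithms have base 2 unless a base is shown.

| Symbol | Explanation | Symbol | Explanation |
|---|---|---|---|
| $D$, $n$ | Dataset, number of records | $T$ | Domain |
| $L$ | Maximum record length | $s(S)$ | Support of $S$ |
| $q$ | Bound on identifying combinations | $(R,Q)$ | Chunk |
| $J$ | Number of bands or levels | $\mathcal L,\mathcal L^\flat$ | Worst-case optimal loss |

**Figure 2: Notation**

**Data.** A dataset $D$ consists of $n$ records, each a nonempty set of at most $L$ terms, where $L\ge2$. Equal records are treated as distinct. The support $s(S)$ is the number of records that contain $S$. Fix $k,m\ge2$. A set $S$ is *identifying* if $1\le|S|\le m$ and $1\le s(S)<k$. A collection is $k^m$-*anonymous* if it has no identifying set.

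**Disassociation.** We use the format of [14]. The records are partitioned into clusters. Each cluster publishes $k^m$-anonymous projections of its records to disjoint sets of terms (*record chunks*), and lists its remaining terms in a *term chunk*. Clusters may be joined recursively. A joint cluster may take terms out of the term chunks below it and publish their occurrences in *shared chunks*. A shared chunk must be $k^m$-anonymous. By Property 1 of [14], it must be $k$-anonymous if one of its terms appears in a record or shared chunk below it. We put no upper limit on cluster size.

**Information loss.** A *co-occurrence* is a triple $(r,a,b)$ with $r\in D$ and $a,b\in r$. It is *lost* if $a\ne b$ and no published subrecord of $r$ contains both terms. We set
$$\mathit{loss}=\frac{\text{number of lost co-occurrences}}{\sum_{r\in D}|r|^2}.$$
Thus, loss is the normalized total shortfall of the pair supports counted inside record and shared chunks. The metric $re$-$a$ of [14] is based on the same counts. Our results do not concern estimates from reconstructed datasets or other inferences across chunks.

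For the lower bounds it is convenient to allow a larger class of outputs.

DEFINITION 1. *A* chunk *is a pair $(R,Q)$, with a set $R$ of records (its* rows*) and a set $Q$ of terms (its* domain*), such that the collection of sets $r\cap Q$, $r\in R$, is $k^m$-anonymous. It* holds *the occurrence of $t$ in $r$ if $r\in R$ and $t\in r\cap Q$. A* packing *is a family of chunks in which no occurrence is held twice. It is* flat *if any two of its chunks have either disjoint rows, or equal rows and disjoint domains.*

The subrecords of a packing are the sets $r\cap Q$, and its loss is defined as above.

LEMMA 1. *Every disassociation has the same loss as some packing. If it has no shared chunks, the packing can be taken flat.*

PROOF. The record chunks form a flat packing. Consider a shared chunk. If none of its terms appears in a record or shared chunk below it, then all occurrences of these terms in its joint cluster were still in term chunks. It is therefore the projection of the whole joint cluster to its domain. Otherwise it is $k$-anonymous. We then replace each class of equal nonempty subrecords by a chunk whose rows are their records and whose domain is their common value. No subrecord changes. □

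**Results.** Let $\mathcal L(n,q,L)$ be the maximum, over datasets with at most $q$ identifying sets, of the smallest loss of a disassociation. Define $\mathcal L^\flat$ in the same way, with shared chunks forbidden. Put
$$\varphi(1)=1,\qquad \varphi(J)=\frac{2(J-1)}{J^2}\ \ (J\ge2),\qquad \psi(J)=\frac{2J-1}{J^2}.$$

THEOREM 1. *For all $k,m\ge2$, $J\ge1$ and $\varepsilon>0$ there is $L_0$ with the following property. Fix $L\ge L_0$, and let $q=q(n)$ satisfy $q/n^{1/m^J}\to\infty$ and $q/n^{1/m^{J-1}}\to0$. Then for all large $n$,*
$$|\mathcal L(n,q,L)-\varphi(J)|\le\varepsilon,\qquad |\mathcal L^\flat(n,q,L)-\psi(J)|\le\varepsilon.$$

THEOREM 2. *For all $k,m\ge2$ and $\varepsilon>0$ there is $L_0$ with the following property. Fix $L\ge L_0$, let $1\le q=n^{o(1)}$, and put $\Lambda=\log_m\frac{\log n}{\log(q+1)}$. Then for all large $n$,*
$$\frac{2-\varepsilon}{\Lambda}\le\mathcal L(n,q,L)\le\mathcal L^\flat(n,q,L)\le\frac{2+\varepsilon}{\Lambda}.$$
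*For $q=1$, the lower bound holds on a dataset that becomes $k^m$-anonymous when $k-1$ term occurrences are suppressed.*

Section 3 proves the upper bounds, and Sections 4–6 prove the lower bounds.

## 3. THE ANONYMIZATION ALGORITHM

Frequent terms are few, so a cascade among them soon ends. The expelled records contain few other terms, and the very infrequent ones among these can be detached cheaply. Only the terms of intermediate frequency are expensive. Algorithm BANDS tries $J$ disjoint choices of this intermediate band. It uses a parameter $\omega\ge1$ and the numbers
$$x_0=kq,\qquad x_j=k(L\omega x_{j-1})^m.$$

**Algorithm:** BANDS
**Input:** Dataset $D$ with at most $q$ identifying sets; $q\ge1$, $J\ge2$, $\omega\ge1$
**Output:** Candidate chunks $M_j,M'_j$ for $1\le j\le J$

1. Let $X_0$ be the records that contain an identifying set, enlarged if necessary to $k$ records. Let $H_0=\emptyset$ and $H_J=T$.
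2. **for** $j=1,\dots,J-1$ **do**
   - $H_j=\{t: s(t)>n/(\omega x_{j-1})\}$;
   - let $X_j$ be $X_{j-1}$ with $k$ further records;
   - **while** some $S\subseteq H_j$ is identifying in $D-X_j$ **do** add to $X_j$ the records containing $S$.
3. **for** $j=1,\dots,J$ **do**
   - $B_j=H_j-H_{j-1}$;
   - let $Y_j$ be the terms outside $H_j$ that occur in $X_{j-1}$;
   - $M_j=(D-X_{j-1},\,T-B_j-Y_j)$.
4. Set $M'_j=(D-X_j,\,B_j)$ for $j<J$, and $M'_J=(D-X_{J-2},\,B_J-Y_{J-1})$.

**Publication.** Without refining, candidate $j$ has the clusters $D-X_{j-1}$ and $X_{j-1}$, and the single record chunk $M_j$.

With refining, put $i=\min(j,J-1)$ and use the clusters $P_1=D-X_i$, $P_2=X_i-X_{i-1}$ and $P_3=X_{i-1}$. The domains of $M_j$ and $M'_j$ are disjoint. One of the two has rows $P_1$ and becomes a record chunk. The other has rows $P_1\cup P_2$ and becomes a shared chunk.

In both cases all remaining terms stay in term chunks, and we publish the best candidate.

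LEMMA 2. *If $(k^2L^2\omega^2q)^{m^{J-1}}\le n$, all candidates are valid disassociations. The best has loss at most $\varphi(J)+L^3/\omega$ with refining, and at most $\psi(J)+L^3/\omega$ without it.*

PROOF. For $1\le j<J$ we have $|H_j|\le L\omega x_{j-1}$. Each of the at most $|H_j|^m$ possible sets $S$ triggers the inner loop at most once. By induction,
$$|X_j|\le x_{j-1}+k+(k-1)(L\omega x_{j-1})^m\le x_j.$$
With $u=k(L\omega)^2$ we have $ux_j\le(ux_{j-1})^m$, so the hypothesis gives $x_{J-1}\le n/u\le n/(8\omega)$. In particular, every cluster has at least $k$ records.

We next show that $M_j$ is a chunk. Let $S$ be a nonempty set of at most $m$ terms of its domain, contained in a row. If $S\subseteq H_{j-1}$, the inner loop guarantees $k$ rows containing $S$. Otherwise $S$ has a term outside $H_j\cup Y_j$, and this term does not occur in $X_{j-1}$. All records containing $S$ are then rows. There are at least $k$ of them, because they lie outside $X_0$.

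For $j<J$, the inner loop also makes $M'_j$ a chunk. Finally, $M'_J$ is a chunk because it is $M_{J-1}$ with a smaller domain. The shared chunk has no term in common with the record chunk, so Property 1 of [14] holds. Before refining, each cluster has at most one record chunk, so the size condition in Lemma 2 of [14] is automatic.

It remains to bound the loss of candidate $j$. Call a record *exceptional* if it lies in $X_i$ or contains a term of $Y_i$. The number of such records is at most
$$x_i+Lx_{i-1}\cdot\frac{n}{\omega x_{i-1}}\le\frac{(L+1)n}{\omega}.$$
Each loses at most $L(L-1)$ co-occurrences, so together they add at most $L^3/\omega$ to the loss.

Any other record, with $l$ terms of which $l_j$ are in $B_j$, loses at most $2l_j(l-l_j)$ co-occurrences with refining and at most $l^2-(l-l_j)^2$ without. We have $\sum_jl_j=l$ and $\sum_jl_j^2\ge l^2/J$. The averages of the two bounds over $j$ are therefore at most $\varphi(J)l^2$ and $\psi(J)l^2$. □

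**Anonymity.** The guarantee of [14] can also be checked directly for each set of at most $m$ terms that occurs in $D$. If the set is not identifying, $D$ itself is a reconstruction containing it $k$ times. Otherwise it lies in the term chunk of the cluster containing $X_0$, and can be given to all records of that cluster.

**Complexity.** For fixed $k,m,L$, only $O(n)$ sets of at most $m$ terms occur in $D$, so the algorithm runs in polynomial time.

**The upper bounds.** In Theorem 1 the case $J=1$ is trivial, and for $J\ge2$ we take $\omega=\max(1,L^3/\varepsilon)$. In Theorem 2 we take $\omega=\Lambda^2$. The hypothesis of Lemma 2 then holds for some $J\ge\Lambda-O(\log\log\Lambda)$, and the loss without refining is at most $2/J+L^3/\Lambda^2=(2+o(1))/\Lambda$.

## 4. DATASETS THAT RESIST DISASSOCIATION

The construction uses $m$-sets of support exactly $k$, which we call *critical*. If the domain of a chunk contains such a set, its rows include all $k$ supporting records or none.

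There are three main components: *(a)* long *main records*, which carry almost all co-occurrences, *(b)* *hubs*, which force any packing that serves many main records to have a large chunk, and *(c)* a *ladder* with $J$ levels, which carries a cascade from a large chunk down to records that have been deleted. To stop this cascade, the chunk must give up almost all terms of some level.

We first build the records from placeholders called *slots*. We then color the slots with terms, using very few terms.

**Expanders.** For each $d\ge3$ and all large even $v$, there is a $d$-regular graph on $v$ vertices with no 4-cycle and with all eigenvalues but the largest at most $2\sqrt d$ in absolute value. Indeed, a uniformly random $d$-regular graph satisfies the eigenvalue bound with probability tending to 1 [9], and has no 4-cycle with probability bounded away from 0 [7]. We call such a graph an *expander*.

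We use the standard inequality of [3]. In a $d$-regular graph with second largest eigenvalue at most $\tau d$, let a set $S$ contain a fraction $x$ of the vertices. Then
$$\text{at least }(1-\tau)(1-x)\,d|S|\text{ edges leave }S.\tag{1}$$
Hence at most $(x+\tau)d|S|/2$ edges lie inside $S$. In a 9-regular expander, at least $|S|$ edges leave $S$ whenever $x\le1/2$.

**Parameters.** Fix $0<\varepsilon<1/10$. We prove the lower bounds up to a factor $1-O(\varepsilon)$, which suffices. Choose, in this order:

- $\kappa=(\varepsilon/4)^{m+3}$ and a prime $p\ge\max(4m/\varepsilon,\,1+6/\kappa)$;
- $K=p(p-1)$, $\tau=3/(p-1)\le\kappa/2$, $\mu=\kappa/(2K)$ and $\rho=\mu\varepsilon^2/4$;
- $0<\xi<\varepsilon$ with $(4\xi)^\rho\le1/4$;
- an integer $b\ge1$ such that $\pi=2(1-\xi^m)^b$ satisfies $(2^9\sqrt\pi)^{\kappa/2}\le1/8$;
- $0<\zeta\le1/(4m)$ with $(1-\zeta)^{-mb}\le2$.

None of these depends on $L$. We then take $L$ large, then a constant $C$ large in terms of $L$, and finally let $n\to\infty$. An even number $v=\Theta(n)$ is fixed below.

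**Groups.** Take a $p$-regular expander with vertex set $V$, $|V|=v$, and adjacency matrix $\mathsf A$. Number the neighbors of each vertex by $\mathbb Z_p$. A *group* is a triple $\gamma=(z,\alpha,\beta)$ with $z\in V$, $\alpha,\beta\in\mathbb Z_p$ and $\beta\ne0$. There are $g=Kv$ groups. For an integer $c$, let $\gamma(c)$ be neighbor number $\alpha+\beta c$ of $z$.

For $c\not\equiv c'\pmod p$, let $\Gamma_{cc'}$ be the bipartite graph on two copies of $V$ with one edge $(\gamma(c),\gamma(c'))$ for each group $\gamma$. Each ordered pair of distinct neighbors of $z$ comes from exactly one $(\alpha,\beta)$, so the biadjacency matrix is $\mathsf A^2-pI$. Therefore $\Gamma_{cc'}$ is simple and $K$-regular, and its second eigenvalue is at most $3p=\tau K$.

**Main records.** Let $\ell$ be a positive multiple of $2p$. Divide the *columns* $1,\dots,\ell$ into *batches* of $p$ consecutive columns. An $m$-set of columns is *tight* if it lies in one batch, and *loose* otherwise.

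Let $W$ be the set of functions from the loose sets to $\{1,\dots,k\}$. Write $w|c$ for the restriction of $w\in W$ to the loose sets that do not contain $c$. For every group $\gamma$ and every $w\in W$, the main record $(\gamma,w)$ has the slots
$$(c,\ w|c,\ \gamma(c)),\qquad c=1,\dots,\ell.$$
There are $N=g|W|$ main records.

The slots of a main record in a tight set $e$ of columns are declared *critical*. They determine $\gamma$, since the graphs $\Gamma_{cc'}$ are simple. They also determine $w$, since every loose set misses a column of $e$.

**Hubs.** For $w\in W$, a tight set $e$ and $z\in V$, the hub $(w,e,z)$ is a record. It is the union of the critical sets in columns $e$ of the $K$ main records $(\gamma,w)$ with $\gamma(\min e)=z$. The $v$ hubs with the same $(w,e)$ form a *hub class*. Each critical set so far lies in exactly one main record and one hub. All slots so far have *level* $J$.

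**Ladder.** Let $A_J$ be the set of hubs and $a_J=|A_J|$. For $j=J,\dots,1$ put
$$\theta_j=\lceil Ca_j^{1/m}\rceil,\qquad a_{j-1}=2\theta_j.\tag{2}$$
Let $T_j$ be a set of $\theta_j$ new terms, and let $A_{j-1}$ be a set of $a_{j-1}$ new, initially empty records. Note that $a_{j-1}\le a_j/2$ when $a_j\ge(8C)^2$, which will always hold.

Place a 9-regular expander $G_j$ on $A_{j-1}\cup A_j$. Give each of its edges $b$ *labels*. A label is a set of $m$ new slots of level $j$, added to both endpoints. Labels are also declared critical.

**Variant I (for Theorem 1).** Here $J$ is given, and $\ell$ is the largest multiple of $2p$ with $J\ell\le L$. For each $1\le j<J$, create $a_j$ *packets* of $\ell$ new slots of level $j$. Assign the groups to these packets as evenly as possible, and add each packet to all main records of its groups. Note that $a_j=o(g)$ for $j<J$.

Declare the records of $A_0$ *absent*. They contain at most $9ba_0=O(n^{1/m^J})$ labels, which is at most $q$ for large $n$.

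**Variant II (for Theorem 2).** Here $\ell=2p$. Let $J$ be the number of steps that (2) takes to go from the number of hubs to a value at most $a^*=\max\{(8C)^3,\,q/(9b)\}$. After $i$ steps, the logarithm of the value lies between $m^{-i}\log a_J$ and $m^{-i}\log a_J+2\log(4C)$. Since $\log a^*=\Theta(\log(q+1))$ and $\log a^*\ge3\log(4C)$, we get $J=\Lambda+O(1)$. In particular, $J\to\infty$.

If $a_0\le q/(9b)$, declare $A_0$ absent and let level 0 consist of one new term. Otherwise $a_0\le(8C)^3$. We then draw a path through $A_0$ that ends at one additional record, and declare only that record absent. Each path edge gets one critical label of $m$ new terms, added to both endpoints, and these terms form level 0. In both cases, level 0 has $O(1)$ terms and the absent records contain at most $q$ labels.

Put $h=L-\ell-1$. Give each group $h$ distinct levels from $1,\dots,J-1$, going through these levels cyclically. Deal the terms of $T_j$ evenly to the groups given level $j$, one term per group. Since $\theta_jJ=o(g)$, each term goes to $(1+o(1))gh/(J\theta_j)$ groups, uniformly in $j$. Deal the level-0 terms evenly to all groups, again one per group. Add the terms dealt to a group to all its main records, which now have length $L$.

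**Fillers.** Take each $m$-set contained in some record of $A_0\cup\dots\cup A_J$. Add it as a record $k-2$ times if it is critical, and $k$ times otherwise. Every critical set now lies in exactly $k$ records.

There are at most $C_0\ell N$ non-main records, each of length at most $C_0$, where $C_0$ depends only on $k,m,\varepsilon$. Let $v$ be the largest even number with $(C_0\ell+1)N+k\le n$.

**The dataset.** For $1\le j\le J$, color each slot of level $j$ with a term of $T_j$, using Lemma 3 below. Delete the absent records. Pad to $n$ records with at least $k$ copies of a new one-term record. The result is $D$.

For large $n$, the non-main records contribute at most $C_0^2n\le2C_0^2(C_0L+1)N$ to $\sum_r|r|^2$. The main records contribute at least $NL^2/4$. So for large $L$, all records have length at most $L$, and
$$\text{the main records carry at least a fraction }1-\varepsilon\text{ of the co-occurrences.}\tag{3}$$

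## 5. PROPERTIES OF THE DATASETS

**Choice of the coloring.** A coloring is *proper* if, before the deletions, *(a)* distinct slots of a record get distinct terms and *(b)* distinct $m$-sets of slots of one level, each contained in a record, get distinct sets of terms.

A set $Q$ of terms is *dense in level $j$* if $|Q\cap T_j|\ge\xi\theta_j$. An edge of $G_j$ is $Q$-*live* if one of its labels is colored entirely from $Q$, and *dead* otherwise. The *ports* of $G_j$ are $A_{j-1}$ and $A_j$ if $j<J$. The ports of $G_J$ are $A_{J-1}$ and the hub classes.

We also define *test graphs* on the slots. For every $w$ and every two columns $c<c'$ of a batch, join the slots of $(\gamma,w)$ in these columns, for all $\gamma$. This test graph has level $J$ and is a copy of $\Gamma_{cc'}$. In Variant I, each level $1\le j<J$ has one test graph, which joins every two slots of a common packet.

LEMMA 3. *There is a proper coloring with the following properties for all $1\le j\le J$.*

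*(a) If $Q$ is dense in level $j$, then one component of the $Q$-live subgraph of $G_j$ contains more than a fraction $1-\kappa/2$ of every port of $G_j$.*

*(b) Let $\mathcal Q$ be a family of disjoint sets of terms. Suppose that at least a fraction $\rho$ of the edges of a test graph of level $j$ have their two ends colored from a common member of $\mathcal Q$. Then some member of $\mathcal Q$ is dense in level $j$.*

PROOF. We use the local lemma in the following form [10, Theorem 2.1 of the arXiv version]. Consider bad events determined by independent variables, and call two events neighbors if they share a variable. Suppose that weights $x_B\in(0,1)$ satisfy $\Pr[B]\le x_B\prod(1-x_{B'})$ for every bad $B$, the product being over its bad neighbors. Then all bad events can be avoided. Moreover, conditioning on this multiplies the probability of any event by at most $\prod(1-x_{B'})^{-1}$, taken over the bad neighbors of that event.

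Color the slots independently and uniformly, and take the violations of properness as the bad events. Level $j$ has $O(a_j)$ slots, and each shares a record with $O(1)$ slots of that level. The implied constants do not depend on $C$, $j$ or $n$.

Two disjoint $m$-sets get the same set of terms with probability at most $(m/\theta_j)^m$. Every other bad event has probability at most $m/\theta_j$. So the bad events involving a given slot have total probability
$$O(a_j/\theta_j^m+1/\theta_j)=O(1/C)\le\zeta/2.$$
Each bad event involves at most $2m$ slots, and $1-2m\zeta\ge1/2$. The weights $x_B=2\Pr[B]$ therefore work. For every event $E$ determined by $i$ slots,
$$\Pr[E\mid\text{proper}]\le(1-\zeta)^{-i}\Pr[E].\tag{4}$$
All probabilities below are conditioned on properness.

*(a)* Fix a dense $Q\subseteq T_j$ and a port $Z$, and note that $|Z|\ge\theta_j$. By (4), any $i$ given edges are all dead with probability at most $\pi^i$.

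Let $S$ be the union of the live components that meet $Z$ and have at most half of the vertices of $G_j$. All edges leaving a component are dead. By (1), at least $|S|/2$ dead edges touch $S$.

Explore $S$ from $S\cap Z$ by a fixed rule, recording the states of the nine edges at each vertex reached. For $|S|=i$ there are at most $2^{|Z|+9i}$ possible transcripts, including the choice of $S\cap Z$. Each specifies at least $i/2$ dead edges. Summing also over $Q$, the probability that $|S|\ge\kappa|Z|/2$ for some dense $Q$ is at most
$$2^{\theta_j+|Z|}\sum_{i\ge\kappa|Z|/2}(2^9\sqrt\pi)^i\le4^{|Z|}\cdot2\cdot8^{-|Z|}\le2^{1-\theta_j}.$$
The $\theta_j$ are distinct integers, all at least $C$. Level $J$ has $O(1)$ ports, and $\theta_J\to\infty$. The sum over all ports of all levels is thus at most $2^{3-C}+o(1)<1/2$. At most one component of $G_j$ has more than half of its vertices, so (a) holds outside these events.

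*(b)* Each test graph is either regular and bipartite, or a disjoint union of cliques of even order $\ell$. Fix a decomposition of each into perfect matchings. There are $O(1)$ matchings in total, and it suffices to prove (b) for each matching $M$. Here $|M|\ge v$ at level $J$ and $|M|\ge a_j$ at the other tested levels. In all cases $\theta_j\to\infty$ and $\theta_j=o(|M|)$.

Suppose that no member of $\mathcal Q$ is dense. Restrict its members to $T_j$, add the uncovered terms as singletons, and merge greedily. This gives a partition of $T_j$ into at most $1+1/\xi$ parts, each of size less than $2\xi\theta_j$. There are at most $(1+1/\xi)^{\theta_j}$ such partitions.

For a fixed partition, (4) shows that $i$ given edges of $M$ all fall inside parts with probability at most $(4\xi)^i$. So (b) fails for $M$ with probability at most
$$(1+1/\xi)^{\theta_j}\,2^{|M|}(4\xi)^{\rho|M|}\le(1+1/\xi)^{\theta_j}2^{-|M|}=o(1).\qquad\square$$

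**Identifying combinations.** We next check that $D$ is an admissible input.

LEMMA 4. *Every identifying set of $D$ is a label of an absent record, so there are at most $q$ of them. For $q=1$ in Variant II, suppressing $k-1$ occurrences makes $D$ $k^m$-anonymous.*

PROOF. The coloring is injective on each record and cannot decrease supports. We may therefore count supports before coloring. Let $S$ be a nonempty set of size at most $m$ in a surviving record, and suppose it is not a label of an absent record. If $S$ is critical or comes from the padding, its support is at least $k$. Assume otherwise.

If $S$ lies in a main record $(\gamma,w)$, the columns of its level-$J$ slots lie in some loose set $f$. Varying $w(f)$ gives $k$ main records of the same group that contain $S$.

In the remaining case, $S$ lies in a record $r$ of $A_0\cup\dots\cup A_J$. We extend it to a non-critical $m$-subset of $r$, which has $k$ fillers. If $|S|=m$ there is nothing to do. If $|S|<m$, pick $t\in S$ and include an element of a label of $r$ that does not contain $t$. Each label is disjoint from all other critical sets, so no further extension is critical.

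For $q=1$, the only label of the absent record lies in $k-1$ surviving records. Remove one of its terms from these records. For every other set, the supporting records exhibited above still contain it. □

**The cascade.** By properness, coloring puts no critical set into a new record. The terms dealt in Variant II do not do so either, since a main record gets at most one from each level below $J$. We thus have the following property.

PROPERTY 1. *If a critical set lies in the domain of a chunk and in one of its rows, then all $k$ records built to contain it are rows. In particular, none of them is absent.*

LEMMA 5. *Let $R\subseteq D$ contain at least a fraction $\kappa/2$ of some hub class. Then there are no chunks $(R,Q_1),\dots,(R,Q_J)$, distinct or not, such that each $Q_j$ is dense in level $j$ and, in Variant II, $Q_1$ contains all level-0 terms.*

PROOF. Suppose there are. The set $R$ meets the $Q_J$-live component of Lemma 3(a), and by Property 1 it contains this component. So it contains more than a fraction $1-\kappa/2$ of $A_{J-1}$.

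Repeating this argument in $G_{J-1},\dots,G_1$ shows that $R$ contains a record of $A_0$. If the path was added, Property 1 then forces the whole path into $R$. In either case $R$ contains an absent record, which is impossible. □

**Large chunks.** The hubs prevent an algorithm from escaping Lemma 5 by using many small chunks.

LEMMA 6. *Fix a packing, a function $w\in W$, and a set $F$ of $m+1$ columns of one batch, with smallest elements $c<c'$. Let $U$ be a set of at least $\kappa g$ groups. Suppose that for each $\gamma\in U$, one chunk $\chi(\gamma)$ holds the terms of $(\gamma,w)$ in the columns $F$. View $U$ as a spanning subgraph of $\Gamma_{cc'}$. Then:*

*(a) its largest component contains a fraction $x$ of the vertices, where $1-x\le(1-|U|/g)/(1-\tau)$;*

*(b) this component has at least $\mu g$ edges, all with the same chunk $\chi(\gamma)=(R,Q)$;*

*(c) $R$ contains at least a fraction $\kappa/2$ of a hub class, and $Q$ is dense in level $J$.*

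PROOF. Apply (1) to every component and sum. At least $(1-\tau)(1-x)g$ edges join different components, and none of them is in $U$. This proves (a).

It follows that $x\ge\kappa-\tau\ge\kappa/2$. The largest component therefore has at least $\kappa v$ vertices, of which at least $\kappa v/2$ are on one side. It has at least $\kappa v-1\ge\mu g$ edges.

Put $e=F-\{\max F\}$ and $e'=F-\{c\}$, so that $\min e=c$ and $\min e'=c'$. By Property 1, the hub $(w,e,\gamma(c))$ is a row of $\chi(\gamma)$. Hence $\chi(\gamma)$ holds this hub's occurrence of the term coloring the slot $(c,w|c,\gamma(c))$. No occurrence is held twice, so two groups of $U$ with the same $\gamma(c)$ have the same chunk. The same holds for $\gamma(c')$, using $e'$. This proves (b).

Each vertex of the component gives a distinct hub in $R$, of class $(w,e)$ or $(w,e')$ according to its side. Each edge of the component gives an edge of a level-$J$ test graph colored from $Q$. As $\mu\ge\rho$, Lemma 3(b) with $\mathcal Q=\{Q\}$ completes the proof of (c). □

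## 6. INFORMATION LOSS

By Lemmas 1 and 4, it remains to bound the loss of packings of $D$ from below. A packing partitions a record of length $l$ into subrecords and unheld single terms. If these parts have sizes $l_i$, the record loses $l^2-\sum_il_i^2$ co-occurrences.

**Polynomially many identifying combinations.**

PROOF OF THEOREM 1. Use Variant I, and fix a packing. Say that a chunk *serves* a main record at level $j$ if it holds at least $\varepsilon\ell$ of the record's terms of that level. We treat two cases together:

- In the *general case*, a main record is *covered* if a single chunk serves it at all levels.
- In the *flat case*, the packing is flat, and a main record is *covered* if at each level some chunk serves it.

We claim that for each $w$, fewer than $\varepsilon g$ of the records $(\gamma,w)$ are covered.

Suppose not. For each covered record, let $\chi(\gamma)$ be a chunk serving it at level $J$. In the general case, choose one that serves it at all levels. In at least a fraction $\varepsilon/2$ of the batches, $\chi(\gamma)$ holds at least $\varepsilon p/2$ of the record's terms. Since $m\le\varepsilon p/4$, a random $(m+1)$-set $F$ from a random batch is held with probability at least $(\varepsilon/2)(\varepsilon/4)^{m+1}$. So some $F$ is held for at least $\kappa g$ of the covered records. Let $(R,Q)$ be the chunk given by Lemma 6.

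In the general case put $\mathcal Q=\{Q\}$. In the flat case let $\mathcal Q$ consist of the domains of all chunks with row set $R$. These domains are disjoint, and no other chunk has a row in $R$. In both cases, for at least $\mu g$ groups, the record $(\gamma,w)$ is served at each level by a chunk with domain in $\mathcal Q$.

Fix $1\le j<J$. These groups use at least a fraction $\mu/2$ of the packets of level $j$. In each such packet, at least $\varepsilon\ell\ge2$ slots are colored from one member of $\mathcal Q$, and they account for at least a fraction $\varepsilon^2/2$ of its pairs. Since $\rho=\mu\varepsilon^2/4$, Lemma 3(b) gives a member of $\mathcal Q$ that is dense in level $j$. Together with Lemma 6(c), this contradicts Lemma 5. The claim follows.

Now consider an uncovered main record, which has length $l=J\ell$.

In the general case, every part has size at most $xl$, where $x=(J-1+\varepsilon)/J$. For $J=1$ this gives $\sum l_i^2\le\varepsilon l^2$. For $J\ge2$ we have $x\ge1/2$, and convexity gives $\sum l_i^2\le(x^2+(1-x)^2)l^2$. Either way, the record loses at least $(1-\varepsilon)\varphi(J)l^2$ co-occurrences.

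In the flat case, there is a level of which every part has $u_i\le\varepsilon\ell$ terms. Write $l_i=u_i+u'_i$. Then
$$\sum_il_i^2=\sum_i(u'_i)^2+\sum_iu_i(2u'_i+u_i)\le(J-1)^2\ell^2+\varepsilon(2J-1)\ell^2.$$
The record therefore loses at least $(1-\varepsilon)\psi(J)l^2$ co-occurrences.

By the claim and (3), the loss is at least $(1-\varepsilon)^3\varphi(J)$ for every packing, and at least $(1-\varepsilon)^3\psi(J)$ for every flat packing. Section 3 gives the matching upper bounds. □

**Few identifying combinations.** The loss now tends to zero, so the error in our count must be small relative to the loss itself.

PROOF OF THEOREM 2. Use Variant II, and fix a packing. A record is *intact* if one chunk holds all its terms. Fix $w$, and let $y$ be the fraction of groups for which $(\gamma,w)$ is not intact. We claim that $y\ge(1-3\varepsilon)h/J$. We may assume that $y\le h/J$, so $y=o(1)$.

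Apply Lemma 6 with any $F$, taking for $U$ the groups whose record is intact. The fraction $\bar x$ of vertices outside the largest component is at most $2y$. Every edge of $U$ outside this component has both ends outside it. By (1), the number of such edges is at most
$$g\bar x(\bar x+\tau)\le2y(2y+\tau)g\le\varepsilon yg$$
for large $n$. So a single chunk $(R,Q)$ holds the whole of $(\gamma,w)$ for all but $(1+\varepsilon)yg$ groups.

Each level-0 term was dealt to $\Omega(g)$ groups, so it belongs to $Q$. By Lemmas 6(c) and 5, there is a level $1\le j<J$ in which $Q$ is not dense. The terms of $T_j-Q$ were dealt to at least $(1-\xi-o(1))gh/J$ distinct groups, and $(R,Q)$ holds none of their records in full. Hence $(1+\varepsilon)y\ge(1-2\varepsilon)h/J$, which proves the claim.

A main record that is not intact loses at least $2(L-1)$ of its $L^2$ co-occurrences. By (3), the loss is at least
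$$(1-\varepsilon)(1-3\varepsilon)\cdot\frac{(L-2p-1)(L-1)}{L^2}\cdot\frac2J.$$
Since $J=\Lambda+O(1)$ and $L$ is large, this is at least $(2-O(\varepsilon))/\Lambda$. Lemma 4 gives the statement on suppression, and Section 3 gives the upper bound. □

Both proofs count only losses in main records, and these records contain no identifying combination.

## 7. RELATED WORK

The $k^m$-anonymity model was introduced in [15]. Disassociation [14] enforces it by separating values, in the tradition of *Anatomy* [16], and [12] develops the method for health records. The work of [6] identifies the *cover problem*, through which an adversary can link chunks, and [4] counters it by partial suppression. These papers evaluate their proposals experimentally. We know of no earlier bound of the kind in Theorems 1 and 2, which ties the best achievable loss to the number of identifying combinations. Our upper bounds use the privacy conditions of [14] and do not address the cover problem. Our lower bounds remain valid under any stricter conditions on the same format.

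**Limits of anonymization.** Optimal $k$-anonymization is NP-hard [13], and $k$-anonymity loses much information in high dimensions [1]. Vertical fragmentation is proposed as a remedy in [17]. The difficulty in [1] comes from the abundance of identifying combinations. Our bounds apply when there is only one, and they hold regardless of running time.

**Techniques.** Discarding the cheapest of several layers is the shifting idea familiar from [5]. Removing edges that contain sets of small positive degree is a usual clean-up step for hypergraphs; see [11] for a version for dense hypergraphs. Our proper colorings are *harmonious* colorings, for which the order of the number of colors is known [8]. We need the further properties of Lemma 3, and obtain them from the conditional form of the local lemma [10]. The count in Lemma 3(a) adapts a standard argument for percolation on expanders; see [2].

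## 8. CONCLUSIONS

We determined the worst-case co-occurrence loss of optimal disassociation, for fixed $k,m$ and long records of bounded length, away from the thresholds $q=\Theta(n^{1/m^J})$. The loss is governed by the number of frequency bands that a cascade must cross. Even for one identifying combination there are only about $\log_m\log n$ such bands, and no choice of clusters or shared chunks avoids paying for one of them. Suppression of individual occurrences can be far cheaper on the same data.

Our datasets are adversarial and our constants are large, so the results do not predict the loss on typical logs. The exact loss for short records, and the behavior at the thresholds, remain open.
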